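# A MEDIAN SPATIAL AUTOREGRESSION IS IDENTIFIED AND ESTIMABLE UNDER ARBITRARY SMOOTH CONFOUNDING

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the semiparametric spatial autoregression in which each response depends on an unknown function of the median of its neighbours' responses. We show that this function is identified without instruments, whatever the dependence among the errors, provided that they have a smooth positive joint density. With the mean in place of the median it is not identified at all. From one realization, which need not be stationary or mixing, we estimate the function uniformly at the rate $n^{-(s-1)/(2s+1)}$, where $s$ is the smoothness of the error density. We prove that this rate is minimax optimal and give asymptotically exact confidence bands. In linear versions with an analytic error density, we also identify an unknown network or an unknown spatial weights matrix.

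## 1. Introduction

Measurements at nearby sites may resemble each other because one response acts on another, or because the sites share unobserved causes. Either explanation serves for prediction, but only the first implies that an intervention will spread. Telling them apart is a basic difficulty of spatial econometrics and of the study of peer effects (Manski, 1993; Shalizi and Thomas, 2011; Gibbons and Overman, 2012). In the linear model $Y=\rho WY+U$ it is impossible when the law of $U$ is left free, since any other coefficient $\tilde\rho$ fits equally well with errors $Y-\tilde\rho WY$.

The established methods therefore restrict the errors. Instrumental variable methods need exogenous covariates that are excluded from the equation of a site (Kelejian and Prucha, 1998; Bramoullé et al., 2009). So do their extensions to a nonparametric interaction (Hoshino, 2022) and to unknown weights (Niu and Xu, 2026). Likelihood and variance methods constrain the error covariance (Lee, 2004; Graham, 2008). Spatial regression methods estimate the conditional mean given the neighbours (Gao et al., 2006), which combines the two sources of dependence.

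García Arancibia, Llop and Lovatto (2026) work in the last framework. They add an unknown function of the neighbouring responses to a linear covariate term, under stationarity, mixing and exogeneity of the neighbours. To reduce dimension, their estimator summarizes each neighbourhood by its median. We take the median as part of the structural equation and show that all three assumptions can then be dropped.

Two properties of the median are responsible. It has a kink where two neighbours exchange ranks, and smooth confounding cannot imitate a kink. It also ignores the largest neighbour, so that a site with a high response receives influence but sends none back. Near a tie between two neighbours of such a site, the interaction is separated from both confounding and feedback.

Interactions through order statistics or quantiles have been studied by Tao and Lee (2014), Houndetoungan (2025), Tchuente (2026) and Wang et al. (2026). To our knowledge, none of this work leaves the law of the errors given the covariates unrestricted. That nonlinearity can help with Manski's reflection problem is known from Brock and Durlauf (2001), and Mavroeidis (2021) and Duffy and Mavroeidis (2026) study identification in kinked and nonlinear vector autoregressions.

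Our main debt is to the regression kink design (Card et al., 2015), from which we take the principle that a kink identifies an effect when the confounding is smooth. There the running variable precedes the treatment and the observations are independent. Here the running variable is a difference of simultaneously determined responses, and the data form a single dependent vector.

The paper makes three contributions. First, it identifies the interaction function by an explicit formula and, in the linear case, identifies the network itself. Second, it gives an estimator and a confidence band that are valid from one realization with no decay of dependence. Third, it shows that the rate of this estimator cannot be improved uniformly, even when the interaction is known to be linear.

Section 2 sets out the model and the estimator, Section 3 states the assumptions and theorems, and Section 4 discusses their scope. The Appendix contains the proofs.

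## 2. Model and estimators

### 2.1 Median spatial autoregressive model

There are $n$ sites. Site $i$ has a neighbourhood $N(i)$ of at least three other sites, for example its $k\ge3$ nearest neighbours. The relation need not be symmetric. If the network is random, all statements are conditional on it. For $y\in\mathbb R^n$ let $M_i(y)$ be the median of $(y_l)_{l\in N(i)}$, with the two middle values averaged when $|N(i)|$ is even. The model is

$$Y_i=r(M_i(Y))+U_i,\qquad U_i=X_i^T\beta+\varepsilon_i,\qquad i=1,\dots,n. \tag{2.1}$$

We normalize $r(0)=0$ and assume throughout that $\sup|r'|\le\theta<1$, so that (2.1) has exactly one solution. We write $p$ and $f$ for the densities of $U$ and $Y$ on $\mathbb R^n$. Nothing is assumed about $\mathbb E(\varepsilon\mid X)$. The covariates may be endogenous, irrelevant or absent.

**Remark 1.** Replace the median by the mean, and let $r$ and $\tilde r$ be smooth contractions. The map from $U$ to $(Y_i-\tilde r(M_i(Y)))_i$ is then a smooth diffeomorphism, so it carries a smooth positive density to another one. Every $\tilde r$ is therefore compatible with the law of $Y$.

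### 2.2 Notation and construction of the estimator

A *probe* is a triple $(i,j,j')$ such that $j\ne j'$ both belong to $N(i)$ and no other neighbourhood contains both. Its *block* $\mathcal B$ is the union of the sets $\{l\}\cup N(l)$ over all $l$ whose neighbourhood contains $i$, $j$ or $j'$.

Probes are plentiful on a rectangular grid with $N(i)=i+\mathcal N$ away from the boundary. Let $v$ and $v'$ be the lexicographically largest and smallest elements of $\mathcal N$. No other ordered pair in $\mathcal N$ has difference $v-v'$, so $(i,i+v,i+v')$ is a probe for every $i$ outside a boundary layer.

Fix a probe and a bandwidth $h\in(0,1)$. Write $y_j=\mu+t$ and $y_{j'}=\mu-t$. Let $z$ consist of $\mu$ and all $y_l$ with $l\notin\{i,j,j'\}$, so that $y$ has coordinates $(z,t,y_i)$. Put $\mathcal B^\circ=\mathcal B\setminus\{i,j,j'\}$ and define

$$x=M_i(y)\big|_{t=0},\qquad \bar y=\max\Big\{\mu+1,\ \max_{l\in\mathcal B^\circ}y_l\Big\}.$$

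Call $z$ *isolated* if $|y_l-\mu|>h$ for all $l\in\mathcal B^\circ$. In that case $j$ and $j'$ hold adjacent ranks in $N(i)$ for $|t|\le h$, and

$$M_i(y)=x+c|t|,\qquad |t|\le h, \tag{2.2}$$

for some $c\in\{0,\pm\frac12,\pm1\}$. We have $c\ge\frac12$ when exactly $\lfloor|N(i)|/2\rfloor$ of the other neighbours of $i$ lie above $\mu$. If $z$ is not isolated, set $c=0$. The quantities $x$, $\bar y$ and $c$ are functions of $z$ alone.

Let $s\ge2$ be an integer, and let $K$ be a bounded even function supported on $[-1,1]$ with

$$\int K(t)|t|^{\nu}\,dt=\mathbb 1\{\nu=1\},\qquad \nu=0,\dots,s-1. \tag{2.3}$$

A polynomial in $|t|$ will do; for $s=2$ take $6|t|-3$. Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. At the observed $Y$, compute

$$Z=c\,h^{-2}K(t/h),\qquad A=Z\,\psi(Y_i-\bar y),\qquad B=Z\,c|t|\,\psi'(Y_i-\bar y).$$

We will show that $A-r'(x)B$ has conditional mean close to zero given $z$. Thus $Z$ acts as an instrument, although it is built from the responses alone.

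Take $m$ probes with disjoint blocks, indexed by $a$. Divide a fixed interval $\mathcal C=[x_-,x_+]$ into $\lceil h\sqrt m\,\rceil$ bins $\mathcal C_q$ of equal length $b$. Write $a\in q$ when $x_a\in\mathcal C_q$, and let $D_q=\sum_{a\in q}B_a$. The estimator of $r(x)-r(x_-)$ and the variance estimator are

$$\hat r(x)=\sum_q\frac{|\mathcal C_q\cap[x_-,x]|}{D_q}\sum_{a\in q}A_a,\qquad \hat V=\sum_q\frac{b^2}{D_q^2}\sum_{a\in q}A_a^2, \tag{2.4}$$

where bins with $D_q\le0$ are omitted.

## 3. Assumptions and main results

### 3.1 Technical assumptions

The following assumptions are used for estimation only. The network, $r$ and $p$ may change with $n$, while $\kappa,\theta,s,L$ stay fixed. We write $\|\cdot\|$ for the maximum norm of a vector and for the maximum absolute row sum of a matrix. Below, $S$ ranges over sets of at most $\kappa_0=3\kappa(\kappa+1)^2$ sites, and the shifts $v$ and multi-indices $\gamma$ are supported on $S$.

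**A1.** Every site has between $3$ and $\kappa$ neighbours and lies in at most $\kappa$ neighbourhoods. The number of probes with disjoint blocks satisfies $m\ge n/L$.

**A2.** The function $r$ has continuous derivatives of orders $2,\dots,s+1$, bounded by $L$.

**A3.** The density $p$ is of class $C^s$ and, for every $S$,
$$\int\max_{|\gamma|\le s}\ \sup_{\|v\|\le1}|\partial^\gamma p(u+v)|\,du\le L .$$

**A4.** For each $R>0$, the variables $Y_l$ and $\sup_{\|v\|\le R}p(U)/p(U+v)$ are bounded in probability, uniformly in $l$, $S$ and $n$.

**Remark 2.** Assumption A3 asks for smoothness in a few coordinates at a time, and A4 ensures that near ties occur at every level. Neither requires dependence to decay. By Lemma 5, both hold for every $s$ when
$$U=\alpha+\zeta. \tag{3.1}$$
Here $\alpha$ is any random or fixed vector, $\zeta$ is an independent centred Gaussian vector whose precision matrix has bounded diagonal, and each moment of $U_l$ is bounded uniformly in $l$ and $n$. This allows one fixed effect per site, global shocks, long memory and omitted covariates. The density of (3.1) is also real analytic.

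### 3.2 Main results

We begin with identification, for fixed $n$.

**Theorem 1.** *Let the network contain a probe. Suppose that $r$ is of class $C^2$ and that $p$ is positive, of class $C^1$, and tends to zero at infinity. Let $z$ have distinct entries and $c\ne0$, and let $y_i>\bar y$. Then $f$ has a continuous version near $(z,0,y_i)$, and*

$$\partial_tf(z,0+,y_i)-\partial_tf(z,0-,y_i)=-2c\,r'(x)\,\partial_{y_i}f(z,0,y_i). \tag{3.2}$$

*Two such models on the same network that give $Y$ the same law have the same $r$ and the same $p$.*

**Remark 3.** Once $r$ is known, so is $U$. The slopes $\beta$ are then identified if $X_i$ has nonsingular variance and is uncorrelated with $\varepsilon_i$. The proof of Theorem 1 also applies to any known weighted average of order statistics that gives zero weight to the largest, such as a trimmed mean.

The next result needs no probe. Consider the linear model

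$$Y_i=\sum_{l\ne i}W_{il}Y_l+\rho_iM_i(Y)+U_i,\qquad \sum_{l\ne i}|W_{il}|+|\rho_i|<1. \tag{3.3}$$

**Theorem 2.** *Among models (3.3) in which $U$ has a real analytic density, the following hold.*

*(i) Suppose that $W=0$ is known and the network is unknown. The law of $Y$ determines every $\rho_i$, and it determines $N(i)$ whenever $\rho_i\ne0$.*

*(ii) Suppose that the neighbourhoods are known and the functions $M_1,\dots,M_n$ are linearly independent. If all $\rho_i\ne0$, the law of $Y$ determines $\rho$ and the whole matrix $W$. If all $\rho_i=0$, it places no restriction on $W$.*

*The independence in (ii) holds when the neighbourhoods are distinct and of odd size, and also when every site is the first entry of a probe.*

Part (i) covers every network with neighbourhoods of size at least three, including groups in which everyone is a neighbour of everyone else. Part (ii) shows that a median term, however small, identifies the weights of a classical spatial autoregression.

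We turn to estimation from one realization. Let $\mathcal E(x)=\hat r(x)-\{r(x)-r(x_-)\}$.

**Theorem 3.** *Assume A1–A4, and let $h\to0$ with $\tau=(mh^3)^{-1/2}\to0$.*

*(i) If $mh^{2s+1}=O(1)$, then $\sup_{\mathcal C}|\mathcal E|=O_P(\tau)$. In particular, $h=m^{-1/(2s+1)}$ gives*
$$\sup_{x\in\mathcal C}|\mathcal E(x)|=O_P\big(n^{-(s-1)/(2s+1)}\big).$$

*(ii) If $mh^{2s+1}\to0$, then $\hat V=O_P(\tau^2)$ and, with $\mathbb W$ a standard Brownian motion,*
$$\frac{\mathcal E(x_+)}{\hat V^{1/2}}\xrightarrow{d}\mathcal N(0,1),\qquad \frac{\sup_{\mathcal C}|\mathcal E|}{\hat V^{1/2}}\xrightarrow{d}\sup_{[0,1]}|\mathbb W| .$$

Thus $\hat r\pm2.241\,\hat V^{1/2}$ is an asymptotic 95% band. It needs no model for the spatial correlation and no estimate of it. Since the theorem holds along every sequence of models, it is uniform over classes with common bounds in A1–A4.

**Theorem 4.** *Given $\kappa$, $\theta\in(0,1)$ and $s\ge2$, there are $L,\eta>0$ such that the following holds on every network with the neighbourhood bounds of A1. Let $\beta=0$ and $\delta=\eta\,n^{-(s-1)/(2s+1)}$. Consider the model with $r(x)=\delta x$ and independent standard normal errors. There is a model with $r=0$ such that both models satisfy A2–A4, and the two laws of $Y$ are within total variation distance $1/3$.*

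*Hence, under one of these models, any estimator of $r(x_+)-r(x_-)$ errs by at least $\delta(x_+-x_-)/2$ with probability at least $1/3$.*

The rate in Theorem 3 is therefore minimax optimal. It does not depend on the number of neighbours, and it is the same for a whole function as for a single coefficient.

## 4. Conclusion and Discussion

When sites respond to the median of their neighbours, interaction can be distinguished from shared unobserved causes in a single cross-section. Smoothness of the error density takes the place of instruments, covariance restrictions and mixing conditions.

The results have definite limits. They rely on continuous responses observed without added noise, since rounding or measurement error blurs the kink. Theorem 2 concerns identification only. The estimator uses a small fraction of the sites, so large samples will be needed. We have not optimized its constants, and we report no numerical study.

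Theorem 4 is a worst-case bound, obtained near $r'=0$. When two sites are middle neighbours of each other, the density of $Y$ can have jumps as well as kinks. These may permit faster estimation when $r'$ is bounded away from zero, and we leave that question open.

## Appendix A. Proofs of Theorems 1–4

### A.1 Auxiliary results

The constant $C$ depends only on the constants in the assumptions and on $K$, $\psi$ and $\mathcal C$. Define $\Phi_l(y)=y_l-r(M_l(y))$, so that $U=\Phi(Y)$. Let $P(y)$ be the stochastic matrix whose row $l$ gives weight $1$ to the middle neighbour of $l$, or $1/2$ to each of the two middle neighbours. Ties are broken by site labels. Put

$$\Lambda(y)=\operatorname{diag}\{r'(M_l(y))\}P(y),\qquad J(y)=\det(I-\Lambda(y)).$$

The constant Jacobian of the change from $(y_j,y_{j'})$ to $(\mu,t)$ is absorbed in $C$.

**Lemma 1.** *The map $\Phi$ is a bi-Lipschitz bijection, $J>0$, and $f=p(\Phi)J$ is a density of $Y$. If each site lies in at most $\kappa$ neighbourhoods and $y,y'$ differ in $\nu$ coordinates, then*
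$$J(y')/J(y)\le\{(1+\theta)/(1-\theta)\}^{\kappa\nu}.$$

*Proof.* The median is $1$-Lipschitz in the maximum norm, so $\Phi$ is the identity minus a contraction. Off the null set of ties its derivative is $I-\Lambda$, and $\|\Lambda\|\le\theta$. This gives the first three claims.

The matrices $\Lambda(y)$ and $\Lambda(y')$ differ in at most $\kappa\nu$ rows. Replace these one at a time. By the matrix determinant lemma, each replacement multiplies the determinant by at most $1+2\theta/(1-\theta)$. ∎

We use this version of $f$ from now on.

**Lemma 2.** *Fix a probe and an isolated $z$. For $|t|\le h$ and $y_i>\bar y$,*

$$f(z,t,y_i)=F\big(t,\,y_i-r(x+c|t|)\big),\qquad F(t,u)=p(u,\varphi(t))J_0(t), \tag{A.1}$$

*where $u$ occupies coordinate $i$, and neither $\varphi(t)=(\Phi_l(y))_{l\ne i}$ nor $J_0(t)=J(y)$ depends on $y_i$. Only the coordinates of $\varphi$ in $\mathcal B$ vary with $t$. If $r\in C^2$, then $\varphi,J_0\in C^1$. Under A1–A2, the derivatives of $\varphi$ and $\log J_0$ of orders $1,\dots,s$ are bounded by $C$.*

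*Proof.* Let $l\ne i$. The set $N(l)$ contains at most one of $j,j'$, and by isolation that site crosses no other member as $t$ varies. If $i\in N(l)$, then $y_i$ is the largest value in $N(l)$, and it is not a middle value because $|N(l)|\ge3$. Hence row $l$ of $P$ is constant, $M_l$ is affine in $t$ and free of $y_i$, and column $i$ of $P$ vanishes.

Expanding along column $i$ gives $J=\det(I-\Lambda_0(t))$, where $\Lambda_0$ is $\Lambda$ without row and column $i$. The only row of $P$ that changes at $t=0$ has thus been removed. Together with (2.2), this proves (A.1), the differentiability and the bounds on $\varphi$.

Each derivative of $\log J_0$ is a bounded sum of traces of products of $(I-\Lambda_0)^{-1}$ and derivatives of $\Lambda_0$. Every factor has bounded norm, and at least one has at most $2\kappa$ nonzero rows. Each trace is therefore bounded. ∎

**Lemma 3.** *Assume A1–A3 and fix a probe. Let $z'$ be $z$ without $\mu$, and put*
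$$g(z)=\int\psi'(y_i-\bar y)f(z,0,y_i)\,dy_i\ge0 .$$
*There is a function $\Gamma\ge0$ with $\int\Gamma\,dz\le C$ and $\int\sup_\mu\Gamma\,dz'\le C$ such that, for almost every $z$,*

$$\sup_{|t|\le1}\int f\,dy_i\le C\,\Gamma(z), \tag{A.2}$$

$$\Big|\iint Af\,dt\,dy_i-c^2r'(x)g\Big|+\Big|\iint Bf\,dt\,dy_i-c^2g\Big|\le Ch^{s-1}\Gamma(z). \tag{A.3}$$

*Consequently, with $\xi=A-r'(x)B$,*

$$\mathbb E\big|\mathbb E(\xi\mid z)\big|\le Ch^{s-1},\qquad \mathbb P(Z\ne0)\le Ch, \tag{A.4}$$

$$\mathbb E(A^2+\xi^2)\le Ch^{-3},\qquad \mathbb EB^2\le Ch^{-1},\qquad \mathbb E|B|\le C. \tag{A.5}$$

*Proof.* Let $p^*$ be the integrand in A3 for $S=\mathcal B$, with the radius $1$ replaced by $8$. Covering the larger cube of shifts by cubes of radius $1$ gives $\int p^*\le C$. By Lemma 1, $f^*=p^*(\Phi)J$ has the same integral. Define

$$\Gamma(z)=\int_{\mu-1}^{\mu+1}\int_{-1}^1\int_{\mathbb R}f^*(z',\mu',t',y_i)\,dy_i\,dt'\,d\mu' .$$

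Both integral bounds on $\Gamma$ follow. For $|t|\le1$, moving $(\mu,t)$ to any $(\mu',t')$ in this range shifts $\Phi$ by at most $6$, in coordinates belonging to $\mathcal B$. It changes $J$ by a bounded factor. So $f$ at the first point is at most $Cf^*$ at the second, and averaging gives (A.2).

The left side of (A.3) vanishes if $c=0$. Let $c\ne0$ and $\Gamma(z)<\infty$. For $|t|\le h$, $0\le w\le h$ and $\nu=0,1$, put

$$G_\nu(t,w)=\int\psi^{(\nu)}\big(u+r(x+cw)-\bar y\big)F(t,u)\,du .$$

The integrand vanishes unless $u+r(x)+1>\bar y$. For such $u$, Lemma 2 applies at $y=(z,t,u+r(x)+1)$. There $J(y)=J_0(t)$, and $\Phi(y)$ differs from $(u,\varphi(t))$ by at most $2$, in coordinate $i$ only. The chain rule and the preceding comparison give

$$\max_{\ell\le s}|\partial_t^\ell F(t,u)|\le Cf^*\big(z',\mu',t',u+r(x)+1\big)$$

for all $(\mu',t')$ in the range above. Average over $(\mu',t')$ and integrate in $u$. By dominated convergence, $G_0$ and $G_1$ are of class $C^s$, with all derivatives up to order $s$ bounded by $C\Gamma(z)$.

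By (A.1),
$$\iint Af=\frac{c}{h^2}\int K(t/h)\,G_0(t,|t|)\,dt,\qquad \iint Bf=\frac{c^2}{h^2}\int K(t/h)\,|t|\,G_1(t,|t|)\,dt .$$
Expand $G_0$ to order $s-1$ and $G_1$ to order $s-2$ at the origin. By evenness and (2.3), $K$ annihilates every monomial in $(t,|t|)$ of degree at most $s-1$ except $|t|$ itself. The two integrals therefore equal $c\,\partial_wG_0(0,0)$ and $c^2G_1(0,0)$, up to $Ch^{s-1}\Gamma$. Since $G_1(0,0)=g$ and $\partial_wG_0(0,0)=c\,r'(x)g$, we obtain (A.3).

Integrating (A.3) and (A.2) over $z$ gives (A.4). Finally, $|A|\le Ch^{-2}$ and $|B|\le Ch^{-1}$, and both vanish when $Z=0$. This gives (A.5). ∎

**Lemma 4.** *Assume A1–A4, $h\to0$ and $\tau\to0$. With probability tending to one, all $D_q$ are positive. Moreover,*
$$\max_q\,mb/D_q=O_P(1),\qquad \max_q\#\{a\in q:Z_a\ne0\}=o_P(mh).$$

*Proof.* Note that $b\asymp\tau\sqrt h\to0$ and $mb\asymp\sqrt m/h$. Let $Y^{(a)}$ denote the responses outside $\mathcal B_a$, and put $R=|x_-|+|x_+|+5$. Let $\lambda_a$ be the infimum over $[-R,R]^{\mathcal B_a}$ of the conditional density of $Y_{\mathcal B_a}$ given $Y^{(a)}$.

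*Step 1 (lower bound on $\lambda_a$).* Consider the event that $\|Y_{\mathcal B_a}\|\le R'$ and the conditional density at the observed point is below $\epsilon$. Its probability is at most $\epsilon(2R')^{|\mathcal B_a|}$. When $\|Y_{\mathcal B_a}\|\le R'$, moving $Y_{\mathcal B_a}$ to any point of $[-R,R]^{\mathcal B_a}$ shifts $U$ by at most $2(R+R')$, on a fixed set of at most $\kappa_0$ sites. It changes $J$ by a bounded factor. By A4, $1/\lambda_a$ is therefore bounded in probability, uniformly in $a$ and $n$.

*Step 2 (conditional means).* Given $z'$, the map $\mu\mapsto x$ is continuous and nondecreasing, with slope at least $1/2$ where $c\ne0$. So the set of $\mu$ with $c\ne0$ and $x\in\mathcal C_q$ has length at most $2b$.

For a lower bound on the integral of $c^2g$, place $\lfloor|N(i)|/2\rfloor$ of the other neighbours of $i$ in $\mu+[1,2]$ and the rest of $\mathcal B^\circ$ in $\mu-[1,2]$. Then $c\ge1/2$, and $x-\mu\in[0,1]$ depends only on the offsets from $\mu$. The configurations of this kind with $x\in\mathcal C_q$ have measure $b$. On them, $g$ is at least $\lambda_a$ times the density of $Y^{(a)}$, because $\psi'$ is a probability density on $[0,1]$.

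Let $H_a$ be the integral of $\sup_\mu\Gamma$ over the coordinates in $\mathcal B_a^\circ$, divided by the density of $Y^{(a)}$. Then $\mathbb EH_a\le C$. By (A.2) and (A.3), for every $q$,

$$\mathbb E\big(B_a\mathbb 1\{a\in q\}\mid Y^{(a)}\big)\ge b(\lambda_a/4-ChH_a),\qquad \mathbb P\big(a\in q,\,Z_a\ne0\mid Y^{(a)}\big)\le ChbH_a .$$

*Step 3 (summation).* Let $\mathcal H_a$ be generated by the responses in the first $a$ blocks, so that $\mathcal H_{a-1}\subset\sigma(Y^{(a)})$. Split $D_q$ into its compensator and a martingale part $R_q$. By (A.5), $\mathbb E\sum_qR_q^2\le Cm/h$, and hence $\max_q|R_q|=o_P(mb)$.

Given $\epsilon>0$, choose $\lambda>0$ with $\mathbb P(\lambda_a<\lambda)\le\epsilon$ for all $a$ and $n$. By Markov's inequality, $\sum_a\mathbb P(\lambda_a\ge\lambda\mid\mathcal H_{a-1})\ge m/2$ with probability at least $1-2\epsilon$. On this event all the compensators are at least $mb\{\lambda/8-O_P(h)\}$. This proves the claims about $D_q$.

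The same decomposition bounds the largest count by $O_P(mhb+\sqrt{mh})=o_P(mh)$. ∎

**Lemma 5.** *Under the neighbourhood bounds of A1, the errors (3.1) satisfy A4, and they satisfy A3 for every $s$ with a suitable $L$.*

*Proof.* Let $\phi$ and $\Omega$ be the density and precision matrix of $\zeta$. The entries of $\Omega$ are bounded, $(\Omega\zeta)_l$ has variance $\Omega_{ll}$, and
$$\phi(\zeta+v)/\phi(\zeta)=\exp(-v^T\Omega\zeta-v^T\Omega v/2).$$
For $\|v\|\le1$, the derivatives in $v$ of order at most $s$ are bounded by $C\exp(C\sum_{l\in S}|(\Omega\zeta)_l|)$, which has bounded mean. So $\phi$ satisfies A3, and so does any mixture of its translates.

By Jensen's inequality,
$$p(U+v)/p(U)=\mathbb E\{\phi(\zeta+v)/\phi(\zeta)\mid U\}\ge\exp\{-v^T\mathbb E(\Omega\zeta\mid U)-v^T\Omega v/2\},$$
which gives the condition on $p$ in A4. Finally, (2.1) gives
$$\max_l\|Y_l\|_{L^\nu}\le\max_l\|U_l\|_{L^\nu}+\theta\kappa^{1/\nu}\max_l\|Y_l\|_{L^\nu}.$$
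The left side is finite by Lemma 1, and $\theta\kappa^{1/\nu}<1$ for large $\nu$. ∎

### A.2 Proofs

**Proof of Theorem 1.** Since the entries of $z$ are distinct, all rows of $P$ other than row $i$ are constant near $(z,0,y_i)$. By Lemma 2, $f$ is continuous there, so its values there are determined by the law of $Y$. Differentiating (A.1) at $t=0$ gives
$$\partial_tf(z,0\pm,y_i)=\partial_tF\mp c\,r'(x)\,\partial_uF,\qquad \partial_{y_i}f=\partial_uF,$$
and (3.2) follows.

The function $y_i\mapsto f(z,0,y_i)$ is positive on $(\bar y,\infty)$ and tends to zero, so its derivative is nonzero somewhere. Thus (3.2) determines $r'(x)$. Adding a constant to all entries of $z$ makes $x$ any real number and leaves $c$ unchanged. Hence $r$ is determined, and with it the law of $U=\Phi(Y)$. ∎

**Proof of Theorem 2.** Let $\Phi$ and $\tilde\Phi$ be the maps from responses to errors in two models (3.3) that give $Y$ the same law.

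*Step 1 (the two maps differ by a matrix).* On the cone where the coordinates of $y$ have a given ordering $\pi$, the maps equal matrices $\Phi_\pi$ and $\tilde\Phi_\pi$ with positive determinants. On that cone,
$$p(\Phi_\pi y)\det\Phi_\pi=\tilde p(\tilde\Phi_\pi y)\det\tilde\Phi_\pi .$$
By analyticity this holds on all of $\mathbb R^n$. Hence $\Psi_\pi=\tilde\Phi_\pi\Phi_\pi^{-1}$ carries $p$ to $\tilde p$.

Let the cones of $\pi$ and $\pi'$ share a facet. By continuity of $\Phi$ and $\tilde\Phi$, the matrix $T=\Psi_{\pi'}^{-1}\Psi_\pi$ fixes a hyperplane pointwise. It also preserves $p$ and has positive determinant. After exchanging $\pi$ and $\pi'$ if necessary, $\det T\ge1$. Write $Tu=u+(v^Tu)w$ with $v\ne0$. Then
$$T^ku=u+\sum_{\ell<k}(\det T)^\ell\,(v^Tu)\,w .$$
If $w\ne0$, then $\|T^kU\|\to\infty$ almost surely, although $T^kU$ has the law of $U$ for every $k$. Hence $T=I$. Any two cones are joined by a chain of adjacent ones, so $\tilde\Phi=\Psi\Phi$ for a single matrix $\Psi$.

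*Step 2 (independence of medians).* On $\{0,1\}^n$, the median of a set of $2\nu+1$ coordinates is a multilinear polynomial in those coordinates. The coefficient of their full product is
$$\sum_{\ell>\nu}(-1)^{2\nu+1-\ell}\binom{2\nu+1}{\ell}=(-1)^\nu\binom{2\nu}{\nu}\ne0 .$$
Considering a largest set in a vanishing combination shows that the medians of distinct odd sets, including singletons, are linearly independent. The median of an even set is the average of the medians obtained by deleting one element. Therefore no nonzero linear function is a combination of medians of sets of size at least three.

*Step 3 (conclusion).* Set $W_{ii}=\tilde W_{ii}=0$. By Step 2, the identity $\tilde\Phi=\Psi\Phi$ splits into
$$I-\tilde W=\Psi(I-W),\qquad \operatorname{diag}(\tilde\rho)\tilde M=\Psi\operatorname{diag}(\rho)M .$$

In case (i) the first equation gives $\Psi=I$, so $\tilde\rho_i\tilde M_i=\rho_iM_i$. Evaluation at a nonzero constant vector gives $\tilde\rho_i=\rho_i$. A median depends on each of its arguments, so $\tilde N(i)=N(i)$ when $\rho_i\ne0$.

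In case (ii) the second equation gives $\operatorname{diag}(\tilde\rho)=\Psi\operatorname{diag}(\rho)$. If no $\rho_i$ vanishes, $\Psi$ is diagonal, and the diagonal of the first equation gives $\Psi=I$. If $\rho=0$, then $(I-\tilde W)Y$ has an analytic density for every admissible $\tilde W$.

Independence for distinct odd neighbourhoods is Step 2. If $(i,j,j')$ is a probe, then $M_i$ has a kink across $y_j=y_{j'}$ at points where all the other $M_l$ are locally linear. Its coefficient in a vanishing combination is therefore zero. ∎

**Proof of Theorem 3.** We have $h^{s-1}=O(\tau)$ in part (i) and $h^{s-1}=o(\tau)$ in part (ii). Sums over $a$ are restricted to $x_a\in\mathcal C$. Put $w_q=b/D_q$, and write $w_a=w_q$ for $a\in q$. By Lemma 4 we may assume that all $D_q>0$, and $\max_qw_q=O_P(1/m)$.

*Step 1 (reduction to partial sums).* For $a\in q$, the value $r'(x_a)$ is within $Lb$ of the average of $r'$ over $\mathcal C_q$. So the increment of $\mathcal E$ across $\mathcal C_q$ differs from $\sum_{a\in q}w_a\xi_a$ by at most $Lb\sum_{a\in q}w_a|B_a|$. By (A.5), these differences sum to $O_P(b)=o_P(\tau)$. Within each bin, $\mathcal E$ is linear up to $Lb^2$. It therefore suffices to study the partial sums of $w_a\xi_a$, ordered by $x_a$, at the ends of the bins.

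*Step 2 (replacing the weights).* For the proof only, assign the probes independently of each other and of $Y$ to groups $\mathcal S_1$ and $\mathcal S_2$, with probabilities $\pi_1=\sqrt h$ and $\pi_2=1-\sqrt h$. For $k=1,2$ put
$$D_q^{(k)}=\pi_k^{-1}\sum_{a\in q,\ a\in\mathcal S_k}B_a,\qquad w_q^{(k)}=b/D_q^{(k)},$$
with $w_q^{(k)}=0$ if the denominator is not positive. Conditioning on $Y$ and using (A.5) gives
$$\mathbb E\sum_q(D^{(k)}_q-D_q)^2\le Cmh^{-3/2}\le C(mb)^2\sqrt h .$$
With Lemma 4, this yields

$$\Big\{\sum_q(w_q^{(k)}-w_q)^2\Big\}^{1/2}=o_P(1/m). \tag{A.6}$$

*Step 3 (a martingale for each group).* Fix $k$. Let $\mathcal F_0$ be generated by the group labels and by all coordinates of $Y$ except the pairs $(t_a,Y_{i_a})$ with $a\in\mathcal S_k$. Since the blocks are disjoint, $\mathcal F_0$ determines every $x_a$ and the weights $w^{(3-k)}$ of the other group.

Reveal the missing pairs in increasing order of $x_a$. Let $d_a$ be the conditional mean of $\xi_a$ just before its pair is revealed. The variables $\bar\xi_a=\xi_a-d_a$ are martingale differences bounded by $Ch^{-2}$. The information available before probe $a$ is a function of $z_a$ and the labels. Hence (A.4) and (A.5) give

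$$\mathbb E\sum_{a\in\mathcal S_k}|d_a|\le C\pi_kmh^{s-1},\qquad \mathbb E\sum_{a\in\mathcal S_k}\bar\xi_a^2\le C\pi_k(m\tau)^2. \tag{A.7}$$

By orthogonality of martingale differences, the vector of bin totals $\sum_{a\in q,\,a\in\mathcal S_k}\xi_a$ has Euclidean norm $O_P(m\tau)$. By (A.6) and the Cauchy–Schwarz inequality, replacing $w$ by $w^{(3-k)}$ in group $k$ changes the partial sums at the bin ends by $o_P(\tau)$, uniformly.

The new weights are $\mathcal F_0$-measurable and uniformly $O_P(1/m)$. By (A.7) and Doob's inequality, group $k$ contributes a drift $O_P(\pi_kh^{s-1})$ and a martingale whose maximum is $O_P(\sqrt{\pi_k}\,\tau)$. This proves (i). Under the condition in (ii), it reduces the problem, up to $o_P(\tau)$, to the martingale with increments $w^{(1)}_a\bar\xi_a$, $a\in\mathcal S_2$.

*Step 4 (the variance).* By (A.5), $\hat V=\sum w_a^2A_a^2=O_P(\tau^2)$. For a lower bound, $\psi\ge0$ and the boundedness of $\psi''$ imply $(\psi')^2\le C\psi$, and so $|B_a|\le C|A_a|^{1/2}$. Hölder's inequality and (A.4) give
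$$x_+-x_-=\sum_aw_aB_a\le C\,\hat V^{1/4}\Big(\sum_{a:Z_a\ne0}w_a^{2/3}\Big)^{3/4}=\hat V^{1/4}\,O_P(\tau^{-1/2}).$$
Thus $\tau^2/\hat V=O_P(1)$.

Let $|\cdot|_2$ be the Euclidean norm over probes. The distance between the vectors $(w_a^{(1)}\bar\xi_a\mathbb 1\{a\in\mathcal S_2\})_a$ and $(w_aA_a)_a$ is at most
$$\max_q|w_q^{(1)}-w_q|\,|A|_2+\max_qw_q^{(1)}\Big(|B|_2+|A\mathbb 1_{\mathcal S_1}|_2+\sum_{a\in\mathcal S_2}|d_a|\Big).$$
This is $o_P(\tau)$ by (A.5)–(A.7). So the sum of squared increments of the martingale is $\hat V\{1+o_P(1)\}$.

We next show that this random quantity is asymptotically known before the martingale starts. Given $Y$, the sum $\pi_1^{-1}\sum_{\mathcal S_1}w_a^2A_a^2$ has mean $\hat V$ and variance at most
$$\pi_1^{-1}\hat V\max_a(w_aA_a)^2=O_P\big(\tau^4/(mh^{3/2})\big)=o_P(\tau^4).$$
With (A.5) and (A.6), it follows that
$$V_1=\pi_1^{-1}\sum_{a\in\mathcal S_1}(w_a^{(1)}A_a)^2=\hat V\{1+o_P(1)\}.$$
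The variable $V_1$ is measurable with respect to the initial $\sigma$-field of group $2$.

*Step 5 (the limit).* We use the martingale invariance principle (McLeish, 1974; Helland, 1982) in the following form. Suppose that the entries of a martingale difference array are bounded by constants tending to zero, and that their sum of squares tends to $1$ in probability. Then the partial sums, indexed by the cumulative sums of squares, converge weakly to Brownian motion on $[0,1]$.

The increments $w_a^{(1)}\bar\xi_a/\sqrt{V_1}$ have an $\mathcal F_0$-measurable bound of order $O_P((mh)^{-1/2})$. After we set them to zero on an $\mathcal F_0$-measurable event of vanishing probability, the principle applies.

By Lemma 4, $\max_q\sum_{a\in q}w_a^2A_a^2=o_P(\tau^2)$. With the distance bound in Step 4, this shows that the ends of the bins become dense on the time scale of the sums of squares. The final partial sum thus converges in law to $\mathbb W(1)$, and the largest absolute partial sum at the bin ends converges to $\sup_{[0,1]}|\mathbb W|$. Since $V_1/\hat V\to1$ in probability, (ii) follows. ∎

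**Proof of Theorem 4.** Let $h=n^{-1/(2s+1)}$ and $\delta=\eta h^{s-1}$, with $\eta\le\min(\theta,1/2)$. Then $\delta\le h$, and the constants below do not depend on $\eta$.

*Step 1 (construction).* Let $\chi$ have independent coordinates with a smooth even density supported on $[-1,1]$. Define the smoothed medians $M^h(y)=\mathbb EM(y+h\chi)$, and put $e=M^h-M$ and $\Delta=\nabla e$. Call a pair of sites *close* if their coordinates differ by at most $2h$. The median is linear on each ordering cone, and its derivative in $y_l$ depends only on the rank of $y_l$. Therefore:

- $|e_i|\le h$, and $e_i=0$ unless $N(i)$ contains a close pair;
- $\|\Delta\|\le2$, and $\Delta_{il}=0$ unless $l$ belongs to a close pair contained in $N(i)$.

For $\sigma\in[0,1]$, the matrix $P_\sigma=P+\sigma\Delta$ is stochastic with zero diagonal. With $\phi$ the standard normal density on $\mathbb R^n$, put
$$\Phi_\sigma(y)=y-\delta(M+\sigma e)(y),\qquad J_\sigma=\det(I-\delta P_\sigma),\qquad f_\sigma=\phi(\Phi_\sigma)J_\sigma .$$
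The proof of Lemma 1 applies with $\theta=\delta$. So $f_\sigma$ is a density under which $\zeta=\Phi_\sigma(Y)$ is standard normal. The first model of the theorem has response density $f_0$. For the second, take $r=0$ and $p=f_1$.

*Step 2 (the assumptions).* Lemma 5 covers the first model. Let $S^+$ consist of $S$ and the sites with a neighbour in $S$. For $v$ supported on $S$ with $\|v\|\le R$, Lemma 1 gives

$$\big|\log\{f_\sigma(y+v)/f_\sigma(y)\}\big|\le C_R\Big(1+\sum_{l\in S^+}|\Phi_{\sigma,l}(y)|\Big). \tag{A.8}$$

Together with the moment argument in Lemma 5, this gives A4 for the second model.

For A3, note that $\|\partial^\gamma M^h\|\le Ch^{1-|\gamma|}$ for $1\le|\gamma|\le s+1$. So the derivatives of $\Phi_1$ of orders $1,\dots,s$ are bounded. Since $P_1$ has zero diagonal,
$$\partial_l\log J_1=-\delta^2\operatorname{tr}\{(I-\delta P_1)^{-1}P_1\,\partial_lP_1\},$$
and $\partial_lP_1$ has at most $\kappa$ nonzero rows. The derivatives of $\log J_1$ of orders $1,\dots,s$ are therefore at most $C\delta^2h^{-s}\le C$. By (A.8), the integrand in A3 is at most $Cf_1\exp(C\sum_{l\in S^+}|\Phi_{1,l}|)$, whose integral is bounded.

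*Step 3 (close pairs).* For $\nu\in\{1,2\}$ distinct pairs and any site $l$,

$$\mathbb E_\sigma\big[(1+|\zeta_l|)\,\mathbb 1\{\text{the }\nu\text{ pairs are close}\}\big]\le Ch^\nu. \tag{A.9}$$

To see this, choose in each pair a site that is not in the other pair. Shifts of these sites change the $\nu$ differences separately. The integral of a function $G\ge0$ over the event is thus at most $(4h)^\nu\int\sup_vG(y+v)\,dy$, where $v$ ranges over such shifts with $\|v\|\le3$. Take $G=(1+|\Phi_{\sigma,l}|)f_\sigma$ and apply (A.8).

*Step 4 (information along the path).* Write $(I-\delta P_\sigma)^{-1}=I+E$, so that $\|E\|\le2\delta$. The map $g=e\circ\Phi_\sigma^{-1}$ is bounded and Lipschitz, with $\nabla g=\Delta(I+E)$ almost everywhere. Direct differentiation gives
$$\partial_\sigma\log f_\sigma(Y)=\delta\{\zeta^Tg(\zeta)-\operatorname{div}g(\zeta)\}.$$
For a standard normal vector $\zeta$ and Lipschitz $g$, the second-order Stein identity (Bellec and Zhang, 2021) states that
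$$\mathbb E\{\zeta^Tg(\zeta)-\operatorname{div}g(\zeta)\}^2=\mathbb E\sum_lg_l(\zeta)^2+\mathbb E\operatorname{tr}\{(\nabla g(\zeta))^2\}.$$
The first term is at most $Cnh^3$, by (A.9). The trace equals $\operatorname{tr}\Delta^2+2\operatorname{tr}(\Delta^2E)+\operatorname{tr}(\Delta E\Delta E)$, and we bound these three parts in reverse order.

The last part is at most $8\delta^2\sum_{i,l}|\Delta_{il}|$ in absolute value. Its mean is therefore $O(n\delta^2h)$.

The middle part is at most $4\delta\sum_{i,l,l'}|\Delta_{il}\Delta_{ll'}|$ in absolute value. A nonzero term needs a close pair containing $l$ and a close pair inside $N(l)$. These pairs are distinct because $l\notin N(l)$, so the mean is $O(n\delta h^2)$.

The first part has at most $\kappa n$ terms, with means
$$\int(\partial_le_i)\,\Delta_{li}\,\phi(\Phi_\sigma)J_\sigma\,dy .$$
Replace $J_\sigma$ by its value at $y_l=0$. By Lemma 1 this changes it by a factor $1+O(\delta)$, and by (A.9) it changes the integral by $O(\delta h^2)$. Neither the new factor nor $\Delta_{li}$ depends on $y_l$, so we may integrate by parts in $y_l$. The result is bounded by
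$$C\,\mathbb E_\sigma\Big[|e_i\Delta_{li}|\sum_{l'\in\{l\}^+}|\zeta_{l'}|\Big]\le Ch^3,$$
because $|e_i|\le h$ and a nonzero product again needs two distinct close pairs.

Since $\delta\le h$, we conclude that $\mathbb E_\sigma(\partial_\sigma\log f_\sigma)^2\le Cn\delta^2h^3=C\eta^2$. Hence
$$\int|f_1-f_0|\le\int_0^1\mathbb E_\sigma|\partial_\sigma\log f_\sigma|\,d\sigma\le C\eta,$$
and the total variation distance is at most $1/3$ for small $\eta$. The two values of $r(x_+)-r(x_-)$ differ by $\delta(x_+-x_-)$. So the probabilities of missing them by at least half that amount sum to at least $2/3$. ∎
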